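\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{conjecture}{Conjecture}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:}}{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}
\title{Minimizing the externalities variance over the service disciplines\\ of an $M/G/1$ queue in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that one customer, whose service requirement is drawn from the service distribution, is added to a stationary $M/G/1$ queue with load $\rho$. His externalities are the total change in the sojourn times of all the others. We ask which service discipline makes this random variable least risky as $\rho\uparrow1$, assuming that the service distribution has a finite fourth moment. Processor sharing is shown to be asymptotically optimal among all symmetric disciplines, and FCFS among all non-preemptive disciplines which do not observe the service requirements. This holds for the variance and for every convex cost of the scaled externalities with at most quadratic growth, and the optimal limit law is explicit. LCFS-PR is strictly suboptimal. For bounded service requirements, SRPT asymptotically minimizes the variance among all disciplines whose queue length is asymptotically proportional to the workload. Finally, unless service is deterministic, the variance in the above non-preemptive class ranges from order $(1-\rho)^{-4}$ to order $(1-\rho)^{-5}$.
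\end{abstract}

\bigskip
\noindent{\bf Keywords:} $M/G/1$, Externalities, Convex order, Processor sharing, Heavy traffic.

\smallskip
\noindent{\bf AMS Subject Classification (MSC2010):} 60K25, 60K30, 60E15, 90B22.

\section{Introduction}\label{sec: introduction}

\subsection{Externalities and service disciplines}
A customer who joins a queue delays other customers, and since Naor \cite{Naor} this delay has been the standard argument for congestion tolls. Its size depends on the way in which the server is operated. Haviv and Ritov \cite{HR} computed its mean under several disciplines, and proposed the resulting prices as a criterion for choosing among them.

The mean cannot settle this choice. For example, it is the same under processor sharing (PS) and under preemptive last-come, first-served (LCFS-PR). The distribution of the externalities was derived by Jacobovic and Mandjes \cite{JM} for first-come, first-served (FCFS), and by Jacobovic, Levering and Boxma \cite{JLB} jointly for FCFS and LCFS-PR. Jacobovic and Levering \cite{JL} then made the variance an objective function. They fixed the discipline to be LCFS-PR and minimized over the remaining service times of the customers who are present.

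The present work takes their objective and minimizes it over the discipline, which is the part of the system that a manager controls. For waiting times, the corresponding question was answered by Kingman \cite{Kingman}: among non-preemptive disciplines which do not observe the service requirements, FCFS has the smallest variance.

\subsection{Externalities in a stationary M/G/1 queue}
Customers arrive on the whole real line according to a Poisson process with rate $\lambda$. Their service requirements, or \textit{sizes}, are iid with a distribution $F$ on $(0,\infty)$. Let $B$ be a generic size and $\mu_i\equiv EB^i$. \textit{Throughout, $F$ is fixed and $\mu_4<\infty$.} Denote
\begin{equation}
\rho\equiv\lambda\mu_1\ \ ,\ \ \eps\equiv1-\rho\ \ ,\ \ \nu\equiv\frac{\mu_2}{2\mu_1}\,.
\end{equation}
We assume that $0<\eps\leq\frac14$, and all limits are taken as $\lambda\uparrow1/\mu_1$. The letter $C$ stands for a positive constant which depends only on $F$ and may change from line to line.

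In order to allow randomization, each customer carries an independent \textit{mark} which is uniform on $[0,1)$. A \textit{discipline} is a measurable rule which divides the full unit capacity of the server among the customers who are present. It may use the sizes, marks and elapsed times since arrival of those who have arrived so far in the current busy period. Thus, it is work-conserving and non-anticipating, and it starts afresh in every busy period. It may depend on $\rho$. Let $Q(t)$ be the number of customers and $W(t)$ the workload at time $t$, and write $Q\equiv Q(0)$ and $W\equiv W(0)$.

Now add a customer $c$ at time $0$, with an independent size $X\sim F$ and an independent mark. A superscript $+$ refers to the system with $c$, in which all other customers keep their arrival times, sizes and marks. If $D_j$ is the departure time of customer $j$, then the \textit{externalities} are
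\begin{equation}
\Ex\equiv\sum_{j\neq c}\left(D_j^+-D_j\right)\,.
\end{equation}
Since arrivals are Poisson, $c$ may be regarded as a typical customer. We write $\Ex_\pi$ to indicate the discipline $\pi$, and $E_x$, $\var_x$ when the size of $c$ is fixed to be $x$.

\subsection{Problem statement}
A discipline is \textit{blind} if it learns about sizes only by observing service completions. It is \textit{symmetric} \cite{Kelly} if there are probability vectors $\gamma(\cdot,n)$, $n\geq1$, with the following property. When $n$ customers are present, the one in position $i$ is served at rate $\gamma(i,n)$. An arrival who raises their number to $n$ takes position $i$ with probability $\gamma(i,n)$, independently of his size and of the past, and the others keep their relative order. PS and LCFS-PR are symmetric. We consider three classes:
\begin{enumerate}
\item $\Pi_{\rm s}$, the symmetric disciplines.
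\item $\Pi_{\rm n}$, the non-preemptive blind disciplines.
\item $\Pi_{\rm b}$, all blind disciplines. This class is considered only when $F$ is exponential.
\end{enumerate}
For each class $\Pi$, the problem is to find the asymptotics of
\begin{equation}\label{opt: main}
\inf_{\pi\in\Pi}\var\left(\Ex_\pi\right)\qquad\text{and, more generally, of}\qquad\inf_{\pi\in\Pi}E\phi\left(\eps^2\Ex_\pi\right)\ \text{ for convex }\phi\,,
\end{equation}
together with a discipline which attains them. We also treat disciplines which observe the sizes, such as shortest remaining processing time (SRPT), and the supremum of the variance over $\Pi_{\rm n}$.

Note that \eqref{opt: main} is not decided by a diffusion approximation of the queue length. The externalities are of order $\eps^{-2}$, but they are essentially the difference between two areas under queue-length paths, each of order $\eps^{-3}$.

\subsection{Additional related literature}
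Tambouratzis \cite{Tambouratzis} complemented Kingman's theorem by showing that non-preemptive LCFS maximizes the waiting-time variance; see also \cite{EGP}. These proofs permute the customers along one sample path, whereas externalities involve two coupled paths with different service orders. We are not aware of an earlier optimality theorem for the externalities distribution over a class of disciplines, or of an analysis of this distribution under PS or SRPT.

The approximate proportionality of queue length and workload, known as state-space collapse, is a familiar feature of heavy traffic; for PS see \cite{Gromoll}. Our lower bound uses the duality between the effect of one added customer \cite{BB} and a likelihood-ratio score \cite{RW}, which is known from sensitivity analysis. Our variance calculations rest on an identity for Poisson functionals \cite{LP}.

For PS we use the branching representation of \cite{Yashkov,Grishechkin}. The conditional mean cost of an added customer has been studied under the name of a value function, e.g., for the $M/M/1$ PS queue in \cite{HVAP} and for FCFS and LCFS in \cite{HAPV}. For SRPT we use an identity between the queue length and truncated workloads from \cite{SGH,BBP}. Finally, the law of the random variable $\tau$ below is known from the theory of reflected Brownian motion \cite{AW}.

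\subsection{Contribution and paper organization}
The main result is Theorem \ref{thm: optimal}, which solves \eqref{opt: main} in heavy traffic for the three classes, for $\phi$ of at most quadratic growth. It rests on the following principle. When $Q$ is close to $\kappa W$, the externalities are asymptotically at least as variable as
\[
\kappa\times(\text{size of }c)\times(\text{remaining busy period})\,.
\]

Section \ref{sec: lower} proves this principle as an inequality with an explicit error term. Section \ref{sec: minimization} shows that FCFS, PS and (for bounded sizes) SRPT attain it. Section \ref{sec: lcfs} shows that LCFS-PR does not, and that its excess variance is governed by the objective function of \cite{JL}. Section \ref{sec: maximization} finds the order of the largest variance in $\Pi_{\rm n}$, and Section \ref{sec: conjecture} states what remains open.

\section{Lower bound}\label{sec: lower}
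Let $I(t)$ be the work which arrives during $(0,t]$, and define
\begin{equation}
T(y)\equiv\inf\left\{t\geq0\,;\,t-I(t)\geq y\right\}\ \ ,\ \ \zeta\equiv T(W)\ \ ,\ \ \zeta^+\equiv T(W+X)\,.
\end{equation}
Thus, $\zeta$ and $\zeta^+$ are the remaining busy periods without and with $c$. They do not depend on the discipline.

\begin{definition}
For a discipline and a number $\kappa>0$, let $\Delta\equiv\eps\left\|Q/\kappa-W\right\|_2$, where $\|\cdot\|_p$ is the $L^p$ norm. A family of disciplines, one for each $\rho$, collapses with constant $\kappa$ if $\Delta\to0$.
\end{definition}

\begin{definition}
Let $\tau$ be a nonnegative random variable, independent of $X$, such that
\begin{equation}\label{eq: tau}
Ee^{-s\tau}=\frac{2}{1+\sqrt{1+4s}}\ \ ,\ \ s\geq0\,.
\end{equation}
In particular, $E\tau=1$, $E\tau^2=4$ and $\var(X\tau)=4\mu_2-\mu_1^2$.
\end{definition}

\begin{theorem}\label{thm: lower}
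Consider any discipline and any $\kappa>0$ such that $\Delta\leq1$. Then, for every convex $1$-Lipschitz function $\phi:\mathbb{R}\to\mathbb{R}$ and every Borel set $A$,
\begin{equation}\label{eq: lower}
E\left[\phi\left(\eps^2\Ex\right);X\in A\right]\geq E\left[\phi\left(\kappa\eps^2X\zeta\right);X\in A\right]-C\kappa\left(\sqrt\Delta+\eps\right)\,.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor: lower}
Assume that a family of disciplines collapses with constant $\kappa$, and let $\theta\equiv\kappa\nu$. Then, for every convex $\phi:\mathbb{R}\to\mathbb{R}$ and every Borel set $A$,
\begin{equation}
\liminf E\left[\phi\left(\eps^2\Ex\right);X\in A\right]\geq E\left[\phi(\theta X\tau);X\in A\right]\,.
\end{equation}
In particular, $\eps^2E\Ex\to\theta\mu_1$ and $\liminf\eps^4\var(\Ex)\geq\theta^2\left(4\mu_2-\mu_1^2\right)$.
\end{corollary}

\subsection{Implementation of Theorem \ref{thm: lower}}
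In each of the three classes, collapse is automatic and uniform. Let $f\equiv(1-F)/\mu_1$ be the equilibrium density of $F$, and let $R$ have this density. Then $ER=\nu$ and $ER^3<\infty$. We use the following properties of symmetric disciplines \cite[Section 3.3]{Kelly}: $P(Q=n)=\eps\rho^n$; given $Q=n$, the $n$ remaining sizes are iid copies of $R$; and a customer of size $x$ has mean sojourn time $x/\eps$.

\begin{proposition}\label{prop: collapse}
Take $\kappa=1/\nu$ for $\Pi_{\rm s}$, and $\kappa=1/\mu_1$ for $\Pi_{\rm n}$ and $\Pi_{\rm b}$. Then $\Delta\leq C\sqrt\eps$ for every discipline in the class.
\end{proposition}

\begin{proof}
Recall that $EW=\rho\nu/\eps$. In $\Pi_{\rm s}$, the above properties give $\nu EQ=EW$ and $E(W-\nu Q)^2=\var(R)EQ\leq C/\eps$. The same calculation applies to $\Pi_{\rm b}$, where $\nu=\mu_1$ and, given $Q$, the remaining sizes are iid exponential.

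In $\Pi_{\rm n}$, let $Q'\equiv(Q-1)^+$ and let $R'$ be the remaining size of the customer in service, or zero if there is none. Then $E(R')^2=\lambda\mu_3/3$. Given $Q'$, the work $W-R'$ is a sum of $Q'$ iid copies of $B$. Hence $\mu_1EQ'\leq EW$ and $\|W-\mu_1Q\|_2\leq\|R'\|_2+\mu_1+\sqrt{\var(B)EQ'}\leq C/\sqrt\eps$.
\end{proof}

\subsection{Preliminaries}
Both systems are empty at time $\zeta^+$, and they coincide afterwards. Let $V\leq\zeta^+$ be the sojourn time of $c$. Then
\begin{equation}\label{eq: areas}
\Cc\equiv\int_0^\infty\left[Q^+(t)-Q(t)\right]\dd t=\Ex+V\ \ ,\ \ \Ac\equiv\int_0^\infty\left[W^+(t)-W(t)\right]\dd t=\int_0^XT(W+y)\,\dd y\,.
\end{equation}
The last equality holds because $W^+(t)-W(t)=\int_0^X\one\{T(W+y)>t\}\,\dd y$.

We recall some standard facts; see, e.g., \cite{DM}. The process $T(\cdot)$ is independent of $(W,X)$ and has stationary independent increments, with $Ee^{-sT(y)}=e^{-y\Phi(s)}$. Here $\Phi$ is the inverse of $\psi(\alpha)\equiv\alpha-\lambda(1-Ee^{-\alpha B})$. Since $\mu_4<\infty$, both $T(y)$ and the number of arrivals before it have finite fourth moments. The first three cumulants of $\eps^2T(y)$ are $\eps y$, $\lambda\mu_2\eps y$ and $(\lambda\mu_3\eps+3\lambda^2\mu_2^2)\eps y$. Also, $W$ is a geometric sum of copies of $R$. Therefore,
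\begin{equation}\label{eq: moments}
E\left(\eps^2T(y)\right)^k\leq C\left[\eps y+(\eps y)^k\right]\ \ (k=1,2,3)\ \ ,\ \ \|\eps W\|_3\leq C\ \ ,\ \ \|\eps^2\zeta^+\|_3\leq C\,,
\end{equation}
and $\eps W$ converges in law to an exponential variable with mean $\nu$. Since $\eps^{-2}\psi(\eps\alpha)\to\alpha+\nu\alpha^2$,
\begin{equation}\label{eq: Phi}
\frac{\Phi(\eps^2s)}{\eps}\to\Phi_0(s)\equiv\frac{\sqrt{1+4\nu s}-1}{2\nu}\,.
\end{equation}
Consequently, $Ee^{-s\eps^2\zeta}\to1/(1+\nu\Phi_0(s))$, i.e.,
\begin{equation}\label{eq: zeta}
\eps^2\zeta\Rightarrow\nu\tau\,.
\end{equation}

Two formulae for Poisson processes will be needed. The first is Mecke's formula \cite[Eq. (2.11)]{LP}. If $\eta$ is a Poisson process with intensity measure $\Lambda$, then $E\sum_{y\in\eta}\varphi(\eta,y)=\int E\varphi(\eta\cup\{y\},y)\,\Lambda(\dd y)$ whenever one side converges absolutely. The second is \cite[Theorem 1.5]{LP}. Let $H$ be a square-integrable function of the arrivals after time $0$, and let $\nabla_{t,b,\omega}H$ be its increment when a customer with size $b$ and mark $\omega$ is added at time $t$. Then
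\begin{equation}\label{eq: LP}
\var(H)=\lambda E\int_0^\infty\!\!\int\!\!\int_0^1\left(E\left[\nabla_{t,b,\omega}H\,|\,\mathcal{F}_t\right]\right)^2\dd\omega\,F(\dd b)\,\dd t\,,
\end{equation}
where $\mathcal{F}_t$ is the history before $t$. We always apply \eqref{eq: LP} conditionally on $c$ and on the arrivals before time $0$.

\subsection{Proof}
The idea is to hide $c$ at a random time in a window. The window is short relative to the remaining busy period, but it contains so many arrivals that one more is hard to detect.

\begin{proof}[Proof of Theorem \ref{thm: lower}]
Let $\delta\equiv\max\{\Delta,\eps^2\}\leq1$ and $h\equiv\delta\eps^{-2}\geq1$. In this proof, $c$ is added at an independent time $U$ which is uniform on $(0,h]$. By stationarity, this does not change the joint law of $(X,\Ex,V,\Cc,\Ac)$. Let $\mathcal{H}$ be generated by the arrivals outside $(0,h]$, including their sizes and marks, and let $\mathcal{G}\equiv\mathcal{H}\vee\sigma(X)$. Let $T_s(\cdot)$ be defined as $T(\cdot)$ with the time origin moved to $s$, and put $\widehat\zeta\equiv T_h(W(0))$. The pair $(X,\widehat\zeta)$ is $\mathcal{G}$-measurable and has the law of $(X,\zeta)$. We shall prove that
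\begin{equation}\label{eq: key}
\eps^2E\left|E[\Ex\,|\,\mathcal{G}]-\kappa X\widehat\zeta\right|\leq C\kappa\sqrt\delta\,.
\end{equation}
Then \eqref{eq: lower} follows from the conditional Jensen inequality and the Lipschitz property of $\phi$.

\smallskip
\textit{Step 1: replacing $\Cc$ by $\kappa\Ac$.} Let $Z(t)\equiv Q(t)-\kappa W(t)$, so that $\|Z(t)\|_2=\kappa\Delta/\eps$. Construct another stationary system, denoted by primes, by replacing the arrivals in $(0,h]$ with an independent copy. Define
\begin{equation}
\Psi\equiv\int_0^\infty\left[Z(t)-Z'(t)\right]\dd t\ \ ,\ \ \sigma\equiv h+T_h\left(\max\{W(h),W'(h)\}\right)\,.
\end{equation}
These two systems are empty at time $\sigma$, and so the integrand vanishes afterwards. The variables $W(h)$ and $W'(h)$ are distributed as $W$, and the pair is independent of $T_h$. Thus \eqref{eq: moments} gives $\|\eps^2\sigma\|_3\leq C$. For any random variable $Y$, the inequalities of H\"older and Markov now yield
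\begin{equation}\label{eq: holder}
E|\Psi Y|\leq2\|Z(0)\|_2\|Y\|_8\int_0^\infty P(\sigma>t)^{3/8}\,\dd t\leq C\kappa\Delta\eps^{-3}\|Y\|_8\,,
\end{equation}
since $\int_0^\infty\min\{1,s^{-9/8}\}\,\dd s<\infty$.

Let $g(\cdot)$ be any $\mathcal{H}$-measurable random function with $|g|\leq1$, and define
\begin{equation}
\Sigma\equiv\sum_jg(B_j)-\lambda h\int g\,\dd F\,,
\end{equation}
where $B_j$ runs over the sizes which arrive to the unprimed system during $(0,h]$, not including $c$. Adding $c$ to the unprimed system increases $\Psi$ by exactly $\Cc-\kappa\Ac$. Hence Mecke's formula, applied to the unprimed arrivals in the window, gives
\begin{equation}\label{eq: duality}
\lambda h\,E\left[g(X)\left(\Cc-\kappa\Ac\right)\right]=E\left[\Psi\Sigma\right]\,.
\end{equation}
Absolute convergence follows from \eqref{eq: holder}, with $Y$ equal to one plus the number of these arrivals. Given $\mathcal{H}$, the variable $\Sigma$ is centered and its cumulants are at most $\lambda h$ in absolute value. Since $h\geq1$, we get $\|\Sigma\|_8\leq C\sqrt h$. Choosing $g(X)$ to be the sign of $E[\Cc-\kappa\Ac\,|\,\mathcal{G}]$, we deduce from \eqref{eq: holder} and \eqref{eq: duality} that
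\begin{equation}\label{eq: step1}
\eps^2E\left|E[\Cc-\kappa\Ac\,|\,\mathcal{G}]\right|\leq\frac{C\kappa\Delta}{\eps\sqrt h}=\frac{C\kappa\Delta}{\sqrt\delta}\leq C\kappa\sqrt\delta\,.
\end{equation}

\textit{Step 2: replacing $\Ac$ by $X\widehat\zeta$.} If $y$ units of work are added at time $U$, then the workload at time $h$ is at most $W(h)+y$. Hence $T_U(W(U)+y)\leq h+T_h(W(h)+y)$. By \eqref{eq: areas}, both $\Ac$ and $X\widehat\zeta$ are therefore bounded by
\begin{equation}
\overline\Ac\equiv X\left[h+T_h\left(\max\{W(0),W(h)\}+X\right)\right]\,.
\end{equation}
In addition, $E\Ac=(\mu_1EW+\mu_2/2)/\eps\geq E(X\widehat\zeta)$. Thus,
\begin{equation}
E\left|\Ac-X\widehat\zeta\right|\leq2E\left(\overline\Ac-X\widehat\zeta\right)=2\mu_1h+\frac2\eps\left[\mu_1E\left(W(h)-W(0)\right)^++\mu_2\right]\,.
\end{equation}
By stationarity, $E(W(h)-W(0))^+=E(W(0)-W(h))^+\leq E(h-I(h))^+\leq\eps h+\sqrt{\lambda\mu_2h}$. Consequently,
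\begin{equation}\label{eq: step2}
\eps^2E\left|\Ac-X\widehat\zeta\right|\leq C\left(\delta+\sqrt\delta+\eps\right)\leq C\sqrt\delta\,.
\end{equation}

Finally, Little's law and $\Delta\leq1$ give $\eps^2EV=\eps^2EQ/\lambda\leq C\kappa\eps$. Since $\Ex=\Cc-V$, this bound, \eqref{eq: step1} and \eqref{eq: step2} imply \eqref{eq: key}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: lower}]
For a Lipschitz $\phi$, combine Theorem \ref{thm: lower} with \eqref{eq: moments} and \eqref{eq: zeta}. Any convex $\phi$ is an increasing limit of convex Lipschitz functions, and so the general case follows by monotone convergence. For the last assertions take $\phi(z)=\pm z$ and $\phi(z)=z^2$.
\end{proof}

\section{Minimization}\label{sec: minimization}
Theorem \ref{thm: lower} identifies only a conditional mean of the externalities. The next theorem shows that for three classical disciplines there is asymptotically no fluctuation around it. Under SRPT, ties are broken by order of arrival.

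\begin{theorem}\label{thm: attain}
Consider one of the following cases:
\begin{enumerate}
\item FCFS, with $\kappa=1/\mu_1$.
\item PS, with $\kappa=1/\nu$.
\item SRPT, with $\kappa=1/b^*$, where $b^*\equiv\sup\{b\,;F(b)<1\}$ is assumed to be finite.
\end{enumerate}
Then the discipline collapses with constant $\kappa$, and
\begin{equation}\label{eq: attain}
\eps^2\left\|\Ex-\kappa X\zeta\right\|_2\to0\,.
\end{equation}
For FCFS and PS, \eqref{eq: attain} also holds when the size of $c$ is any fixed $x>0$.
\end{theorem}

\begin{remark}\label{remark: PS}
\normalfont For a customer of size $x$ under PS, this gives $\eps^2\Ex\Rightarrow x\tau$ and $\var_x(\Ex)\sim3x^2\eps^{-4}$. Thus, the whole limit law is insensitive to $F$.
\end{remark}

We can now state the main result.

\begin{theorem}\label{thm: optimal}
\begin{enumerate}
\item Let $(\Pi,\pi^*,\theta)$ be $(\Pi_{\rm s},\mathrm{PS},1)$ or $(\Pi_{\rm n},\mathrm{FCFS},\nu/\mu_1)$. If $F$ is exponential, it may also be $(\Pi_{\rm b},\mathrm{PS},1)$ or $(\Pi_{\rm b},\mathrm{FCFS},1)$. Then
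\begin{equation}
\inf_{\pi\in\Pi}\var\left(\Ex_\pi\right)\sim\var\left(\Ex_{\pi^*}\right)\sim\frac{\theta^2\left(4\mu_2-\mu_1^2\right)}{(1-\rho)^4}\,.
\end{equation}
Moreover, for every convex $\phi:\mathbb{R}\to\mathbb{R}$ of at most quadratic growth and every Borel set $A$ with $P(X\in A)>0$,
\begin{equation}
\lim_{\rho\uparrow1}\ \inf_{\pi\in\Pi}E\left[\phi\left(\eps^2\Ex_\pi\right)\big|X\in A\right]=\lim_{\rho\uparrow1}E\left[\phi\left(\eps^2\Ex_{\pi^*}\right)\big|X\in A\right]=E\left[\phi(\theta X\tau)\,|\,X\in A\right]\,.
\end{equation}
\item If $b^*<\infty$, then every family of disciplines which collapses with some constant satisfies
\begin{equation}
\liminf\eps^4\var(\Ex)\geq\lim\eps^4\var\left(\Ex_{\rm SRPT}\right)=\left(\frac{\nu}{b^*}\right)^2\left(4\mu_2-\mu_1^2\right)\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The variables $\eps^2X\zeta$ are bounded in $L^3$. Hence \eqref{eq: zeta} and \eqref{eq: attain} give the stated limits for $\pi^*$ and for SRPT. By Proposition \ref{prop: collapse}, any choice of one discipline from $\Pi$ for each $\rho$ is a collapsing family with $\kappa\nu=\theta$. So Corollary \ref{cor: lower} gives the matching lower bounds in the first part. For the second part, note that $W\leq b^*Q$, while $\eps EW\to\nu$ and $\eps EQ\to\kappa\nu$. Thus $\kappa\geq1/b^*$, and Corollary \ref{cor: lower} applies again.
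\end{proof}

The rest of this section is the proof of Theorem \ref{thm: attain}. We begin with a reduction. Write
\begin{equation}
\Ex-\kappa X\zeta=(\Cc-\kappa\Ac)+\kappa(\Ac-X\zeta)-V\,.
\end{equation}
Since $0\leq\Ac-X\zeta\leq X[T(W+X)-T(W)]$, \eqref{eq: moments} gives $\eps^4E_x(\Ac-x\zeta)^2\leq C(\eps x^3+\eps^2x^4)$. This tends to zero for each $x$, and also after integration with respect to $F$. Next, $\eps^2V$ is bounded in $L^3$ because $V\leq\zeta^+$. Its mean tends to zero, by Little's law if the discipline collapses and $X\sim F$, and because $E_xV$ equals $EW+x$ under FCFS and $x/\eps$ under PS. Hence $\eps^2V\to0$ in $L^2$. In view of Proposition \ref{prop: collapse}, it is left to show that SRPT collapses, and that in each case
\begin{equation}\label{eq: reduction}
\eps^2\left\|\Cc-\kappa\Ac\right\|_2\to0\,.
\end{equation}

\subsection{When the discipline is FCFS}
This case is close to \cite{JM}, and we include it for completeness. A customer who arrives at time $t>0$ is delayed by $W^+(t-)-W(t-)$. Hence $\Ex-\lambda\Ac$ is a compensated Poisson integral, and
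\begin{equation}
E_x(\Ex-\lambda\Ac)^2=\lambda E_x\int_0^\infty\left[W^+(t)-W(t)\right]^2\dd t\leq\lambda x^2E_x\zeta^+\leq Cx^2(1+x)\eps^{-2}\,.
\end{equation}
Now $\Cc-\kappa\Ac=(\Ex-\lambda\Ac)+V-\eps\Ac/\mu_1$ and $\Ac\leq X\zeta^+$. So \eqref{eq: reduction} holds both for a fixed size and for $X\sim F$.

\subsection{When the discipline is PS}
The plan is to compute the conditional mean of $\Cc$, to show that it is nearly linear in the remaining sizes, and to insert it into \eqref{eq: LP}. Define
\begin{equation}
u\equiv\sum_{n\geq1}\rho^nf^{*n}\ \ ,\ \ q(a)\equiv\int_0^\infty u(s)u(s+|a|)\,\dd s\ \ (a\in\mathbb{R})\,,
\end{equation}
and
\begin{equation}\label{eq: kernel}
k(v,b)\equiv2\min\{v,b\}+2\int_0^v\!\!\int_0^b\left[u(|y-z|)+q(y-z)\right]\dd z\,\dd y\,.
\end{equation}

\begin{lemma}\label{lemma: mean}
Under PS, let $J(\boldsymbol{v},x)$ be the mean of $\Cc$ when $c$ has size $x$ and finds the remaining sizes $\boldsymbol{v}=(v_1,\ldots,v_n)$. Then
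\begin{equation}
J(\boldsymbol{v},x)=\sum_{i=1}^nk(v_i,x)+J_0(x)\ \ ,\ \ J_0(x)\equiv x+\lambda\int_0^xEk(y,B)\,\dd y\,.
\end{equation}
\end{lemma}

\begin{proof}
Start a PS queue from $\boldsymbol{v}$, and until it empties measure time by the clock $s=\int\dd t/Q(t)$. Attribute each arrival to a uniformly chosen customer who is present. In the new clock, each customer lives for a period equal to his (remaining) size, and gives birth at rate $\lambda$, independently of the others \cite{Yashkov,Grishechkin}. Hence the families of the initial customers are independent. The mean number $m_v(s)$ of members alive at time $s$ in the family of a customer with remaining size $v$ solves $m_v=\one_{[0,v)}+\rho f*m_v$. Thus $m_v=\one_{[0,v)}+u*\one_{[0,v)}$, and expanding the product shows that $2\int m_vm_b\,\dd s=k(v,b)$.

Let $G(\boldsymbol{v})$ be the mean of $\int Q\,\dd t$ up to the emptying time. Since $Q\,\dd t=Q^2\,\dd s$, independence gives
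\begin{equation}
G(\boldsymbol{v})=\sum_iG(v_i)+\sum_{i<j}k(v_i,v_j)\,.
\end{equation}
Now $J(\boldsymbol{v},x)=G(\boldsymbol{v},x)-G(\boldsymbol{v})-E\int_\zeta^{\zeta^+}Q(t)\,\dd t$, and by the strong Markov property the last term does not depend on $\boldsymbol{v}$. Therefore $J(\boldsymbol{v},x)=\sum_ik(v_i,x)+J(\emptyset,x)$. Conditioning on the first arrival after $c$ and using this identity, we get
\begin{equation}
J(\emptyset,x)=\int_0^xe^{-\lambda(x-y)}\left[1+\lambda Ek(B,y)+\lambda J(\emptyset,y)\right]\dd y\,.
\end{equation}
Since $k$ is symmetric, differentiation yields $J(\emptyset,\cdot)=J_0$.
\end{proof}

\begin{lemma}\label{lemma: linear}
Let $\widetilde k(v,b)\equiv k(v,b)-vb/(\nu\eps)$, and let $L(y,b)$ be the Lipschitz constant of $\eps\widetilde k(\cdot,b)$ on $[0,y]$. Then $L(y,b)\leq C(1+b)$ for all $y$ and $b$, and $L(\eps^{-3/4},b)\to0$ for each fixed $b$.
\end{lemma}

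\begin{proof}
For almost every $v$,
\begin{equation}
\eps\,\partial_v\widetilde k(v,b)=2\eps\one\{v<b\}+2\int_0^b\left[\eps u(|v-z|)+\eps q(v-z)-\frac1{2\nu}\right]\dd z\,.
\end{equation}
The density $f$ is bounded and nonincreasing, and its renewal measure is uniformly bounded on intervals of unit length. Hence $u\leq\sum_{n\geq1}f^{*n}\leq C$. It is left to prove that $\eps q\leq C$, and that $\eps q(a_\eps)\to1/(2\nu)$ whenever $\eps a_\eps\to0$.

Let $\widehat f(\xi)\equiv Ee^{i\xi R}$. By Plancherel's theorem,
\begin{equation}
q(a)=\frac1{2\pi}\int_{\mathbb{R}}\frac{\rho^2|\widehat f(\xi)|^2}{|1-\rho\widehat f(\xi)|^2}\cos(a\xi)\,\dd\xi\,.
\end{equation}
Choose $\xi_0>0$ such that $|\mathrm{Im}\,\widehat f(\xi)|\geq\nu|\xi|/2$ for $|\xi|\leq\xi_0$. Outside this interval $|\widehat f|$ is bounded away from one, and $\widehat f\in L^2$. So that part of the integral is at most $C$ in absolute value. Inside the interval substitute $\xi=\eps z$. Then
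\begin{equation}
\eps^{-2}\left|1-\rho\widehat f(\eps z)\right|^2\geq1+\frac{\rho^2\nu^2z^2}{4}\qquad\text{and}\qquad\eps^{-1}\left(1-\rho\widehat f(\eps z)\right)\to1-i\nu z\,.
\end{equation}
The inequality shows that $\eps q\leq C$. By dominated convergence, $\eps q(a_\eps)\to\frac1{2\pi}\int(1+\nu^2z^2)^{-1}\dd z=\frac1{2\nu}$.
\end{proof}

We now prove \eqref{eq: reduction}. Fix $x$ and let $H\equiv\Cc-\Ac/\nu$. Since $E_x[\Ac\,|\,\boldsymbol{v}]=(x\sum_iv_i+x^2/2)/\eps$, the two lemmas give
\begin{equation}\label{eq: H mean}
E_x[H\,|\,\boldsymbol{v}]=\sum_i\widetilde k(v_i,x)+\widetilde J_0(x)\ \ ,\ \ \widetilde J_0(x)\equiv J_0(x)-\frac{x^2}{2\nu\eps}\ \ ,\ \ |\widetilde J_0(x)|\leq x+\frac{Cx^2}\eps\,.
\end{equation}
Given $\boldsymbol{v}$, the variable $H$ is square-integrable. Indeed, $\Ac\leq x\zeta^+$, and $|\Cc|$ is at most $\zeta^+$ times the number of customers who are served during $[0,\zeta^+]$.

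Let $v_j(t)$ and $v_j^+(t)$ be the remaining sizes of customer $j$ in the two systems, where an absent customer has remaining size zero and $j=c$ is included. Adding a second customer of size $b$ at time $t$ changes $H$ by the difference between his own values of $H$ in the systems with and without $c$. Hence \eqref{eq: H mean} and $\widetilde k(0,b)=0$ imply that
\begin{equation}\label{eq: H gradient}
E_x\left[\nabla_{t,b,\omega}H\,|\,\mathcal{F}_t\right]=\sum_j\left[\widetilde k\left(v_j^+(t),b\right)-\widetilde k\left(v_j(t),b\right)\right]\,.
\end{equation}
Next, $v_j^+(t)\geq v_j(t)$ for all $j$ and $t$. This follows by induction over the arrival and departure epochs: as long as these inequalities hold, $Q^+\geq Q$, and a customer who is present in both systems is served no faster in the one with $c$. Therefore,
\begin{equation}
\sum_j\left|v_j^+(t)-v_j(t)\right|=W^+(t)-W(t)\leq x\one\{t<\zeta^+\}\,.
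\end{equation}
Let $B^*$ be the maximum of $x$, of the remaining sizes at time $0$, and of the sizes which arrive during $(0,\zeta^+]$. Then \eqref{eq: H gradient} is at most $x\eps^{-1}L(B^*,b)\one\{t<\zeta^+\}$ in absolute value. Likewise, the sum in \eqref{eq: H mean} is at most $W\eps^{-1}L(B^*,x)$ in absolute value. So \eqref{eq: LP} yields
\begin{equation}\label{eq: H bound}
\eps^4E_xH^2\leq2E_x\left[(\eps W)^2L(B^*,x)^2\right]+2\eps^4\widetilde J_0(x)^2+\lambda x^2E_x\left[\eps^2\zeta^+\int L(B^*,b)^2F(\dd b)\right]\,.
\end{equation}
Once $a\equiv\eps^{-3/4}$ exceeds $x$, we have
\begin{equation}
P_x(B^*>a)\leq EQ\cdot P(R>a)+\lambda E_x\zeta^+\cdot P(B>a)\leq C\left(\eps^{-1}a^{-3}+\eps^{-2}a^{-4}\right)\to0\,.
\end{equation}
By Lemma \ref{lemma: linear}, $L(B^*,x)$ and $\int L(B^*,b)^2F(\dd b)$ are thus bounded and tend to zero in probability. Since $(\eps W)^2$ and $\eps^2\zeta^+$ are uniformly integrable, \eqref{eq: H bound} tends to zero for each $x$. It is also at most $C(1+x^4)$, and so \eqref{eq: reduction} holds for $X\sim F$ by dominated convergence.

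\subsection{When the discipline is SRPT}
Let $W_r(t)$ be the total work of the customers whose remaining sizes are at most $r$. Since $\int_v^\infty vr^{-2}\dd r=1$, we have the identity \cite{SGH,BBP}
\begin{equation}\label{eq: wine}
Q(t)=\int_0^\infty\frac{W_r(t)}{r^2}\,\dd r=\frac{W(t)}{b^*}+\int_0^{b^*}\frac{W_r(t)}{r^2}\,\dd r\,,
\end{equation}
and similarly in the system with $c$. Let $\rho_r\equiv\lambda E[B;B\leq r]$. The ratio $\eps/(1-\rho_r)$ is at most one, and it tends to zero for each $r<b^*$.

The process $W_r$ decreases at unit rate while it is positive, and each arriving size $b\leq r$ raises it by $b$. In addition, it jumps from $0$ to $r$ whenever a larger customer is served down to $r$. Consequently $\widetilde W_r\leq W_r\leq\widetilde W_r+r$, where $\widetilde W_r$ is the workload of a queue which admits only sizes up to $r$. The latter is a geometric sum, with parameter $\rho_r$, of variables bounded by $r$. Hence $\|W_r(0)\|_4\leq Cr/(1-\rho_r)$. Also, $P(W_r(0)>0)=\lambda E\min\{B,r\}\leq\lambda r$. By \eqref{eq: wine} and H\"older's inequality,
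\begin{equation}
\eps\left\|Q-W/b^*\right\|_2\leq C\int_0^{b^*}r^{-3/4}\frac{\eps}{1-\rho_r}\,\dd r\to0\,,
\end{equation}
which proves the collapse.

Let $Y_r\equiv W_r^+-W_r$. Adding $c$ raises $\widetilde W_r$ by at most $r$, and so $|Y_r(t)|\leq2r\one\{t<\zeta^+\}$. Apply the chain rule to $W_r^2$ and to $(W_r^+)^2$ on $[0,\zeta^+]$, and subtract. Both processes end at zero. They make the same number of jumps from $0$ to $r$ due to larger customers, except for one more in the system with $c$ when $X>r$. This gives
\begin{equation}
(1-\rho_r)\int_0^\infty Y_r(t)\,\dd t=XW_r(0)\one\{X\leq r\}+\frac12\min\{X,r\}^2+\int_0^\infty Y_r(t-)\,\dd M_r(t)\,,
\end{equation}
where the martingale $M_r(t)$ is the sum of the sizes up to $r$ which arrive during $(0,t]$, minus $\rho_rt$. The last integral has a second moment of at most $4\lambda r^4E\zeta^+$. Thus the $L^2$ norm of the right-hand side is at most $Cr^2/\eps$, and \eqref{eq: wine} implies that
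\begin{equation}
\eps^2\left\|\Cc-\Ac/b^*\right\|_2\leq C\int_0^{b^*}\frac{\eps}{1-\rho_r}\,\dd r\to0\,.
\end{equation}
This completes the proof of Theorem \ref{thm: attain}.\hfill\rule{1ex}{1ex}

\section{Suboptimality of LCFS-PR}\label{sec: lcfs}
PS and LCFS-PR have the same stationary law of the remaining sizes. Nevertheless, their externalities have different limits. Let $N_x$ be the number of points in $(0,x]$ of a stationary renewal process whose gaps have density $f$, so that $EN_x=x/\nu$.

\begin{theorem}\label{thm: lcfs}
Under LCFS-PR, for every $x>0$ and $s\geq0$,
\begin{equation}\label{eq: lcfs}
E_xe^{-s\eps^2\Ex}\to\frac{2}{1+E\sqrt{1+4s\nu N_x}}\qquad\text{and}\qquad\eps^4\var_x(\Ex)\to3x^2+2\nu^2\var(N_x)\,.
\end{equation}
Moreover,
\begin{equation}\label{eq: gap}
\eps^4\left[\var\left(\Ex_{\text{\normalfont LCFS-PR}}\right)-\inf_{\pi\in\Pi_{\rm s}}\var\left(\Ex_\pi\right)\right]\to2\nu^2\int\var(N_x)\,F(\dd x)>0\,.
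\end{equation}
\end{theorem}

\begin{example}
\normalfont Let $F$ be exponential with mean one, so that $N_x$ is Poisson with mean $x$. The smallest variance over all blind disciplines is asymptotic to $7\eps^{-4}$. It is attained by FCFS and PS, while LCFS-PR yields $9\eps^{-4}$. For a customer of size $x$, the ratio between the variances under LCFS-PR and PS tends to $1+2/(3x)$, which is arbitrarily large for small customers.
\end{example}

\begin{proof}
Let $S_1,S_2,\ldots$ be the partial sums of iid copies of $R$, independent of $Q$. The customer who is $i$-th from the top departs at time $T(S_i)$ without $c$ and at time $T(S_i+x)$ with $c$. Hence (cf.\ \cite{JLB})
\begin{equation}\label{eq: stack}
\Ex=\sum_{i=1}^Q\left[T(S_i+x)-T(S_i)\right]=\int M(y)\,\dd T(y)\ \ ,\ \ M(y)\equiv\left|\left\{i\leq Q\,;\,S_i\leq y<S_i+x\right\}\right|\,.
\end{equation}
Given the remaining sizes, $\Ex$ has mean $Qx/\eps$ and variance
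\begin{equation}\label{eq: JL}
\frac{\lambda\mu_2}{\eps^3}\int M(y)^2\,\dd y=\frac{\lambda\mu_2}{\eps^3}\left[Qx+2\sum_{1\leq i<j\leq Q}\left(x-(S_j-S_i)\right)^+\right]\,.
\end{equation}
Since $\var(Q)=\rho/\eps^2$ and $E(Q-k)^+=\rho^{k+1}/\eps$, we obtain
\begin{equation}
\eps^4\var_x(\Ex)=\rho x^2+2\rho^2\nu\left[x+2\sum_{k\geq1}\rho^kE(x-S_k)^+\right]\,.
\end{equation}
The bracket increases to $\nu EN_x^2$, which gives the second limit in \eqref{eq: lcfs}. As $E_x\Ex=\rho x/\eps^2$, the limit in \eqref{eq: gap} follows by monotone convergence and Theorem \ref{thm: optimal}. It is positive because $f$ is positive near zero, so that $N_x$ is unbounded and hence not constant.

For the transform, let $g_\eps(n)\equiv\Phi(\eps^2sn)/\eps$. By \eqref{eq: stack},
\begin{equation}
E_xe^{-s\eps^2\Ex}=E\exp\left\{-\eps\int_0^{W+x}g_\eps(M(y))\,\dd y\right\}\ \ ,\ \ W=S_Q\,.
\end{equation}
We have $g_\eps(n)\to\Phi_0(sn)$ by \eqref{eq: Phi}, and $0\leq g_\eps(n)\leq sn$ by the concavity of $\Phi$. The integral over $[W,W+x]$ has mean at most $sx\sum_{k\geq0}P(S_k<x)$, where $S_0\equiv0$, and so it is negligible. On $[0,W]$, $M(y)$ equals the number $M_\infty(y)$ of points of the infinite sequence $(S_i)$ in $(y-x,y]$. By the ergodic theorem, $\ell^{-1}\int_0^\ell g(M_\infty(y))\,\dd y\to Eg(N_x)$ almost surely as $\ell\to\infty$, for every $g$ of at most linear growth. Apply this to the indicators of single integers and to $g(n)=n\one\{n>n_0\}$, and let $n_0\to\infty$. Since $W\to\infty$ in probability, we get $W^{-1}\int_0^Wg_\eps(M(y))\,\dd y\to E\Phi_0(sN_x)$ in probability. Finally, $\eps W$ is asymptotically exponential with mean $\nu$, and so the transform tends to $1/(1+\nu E\Phi_0(sN_x))$.
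\end{proof}

\begin{remark}
\normalfont The double sum in \eqref{eq: JL} is, up to the indexing of the customers, the objective function of \cite{JL}. It measures how unevenly $M(\cdot)$ weights the increments of the busy period. By Theorem \ref{thm: attain}, PS behaves asymptotically as if this weight were the constant $x/\nu$. Accordingly, replacing $\nu N_x$ by its mean turns \eqref{eq: lcfs} into the limits of Remark \ref{remark: PS}.
\end{remark}

\section{Maximization}\label{sec: maximization}
The manager in \cite{JL} asks for the whole range of possible variances. In $\Pi_{\rm n}$, all disciplines have the same queue-length process in law, and yet the two ends of this range have different orders of magnitude.

\begin{theorem}\label{thm: max}
If $\var(B)>0$, then
\begin{equation}
C^{-1}\eps^{-5}\leq\sup_{\pi\in\Pi_{\rm n}}\var\left(\Ex_\pi\right)\leq C\eps^{-5}
\end{equation}
for all sufficiently small $\eps$.
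\end{theorem}

\begin{proof}
\textit{Upper bound.} Let $\mathcal{K}$ be the set of customers other than $c$ who are waiting at time $0$ or arrive during $(0,\zeta^+]$. Let $w_j$ and $w_j^+$ be their waiting times after time $0$, and let $w_c$ be the waiting time of $c$. Under a non-preemptive discipline, customer $j$ contributes $B_jw_j+B_j^2/2$ to the area under the workload. Hence $\Ac=\sum_{\mathcal{K}}B_j(w_j^+-w_j)+Xw_c+X^2/2$, while $\Ex=\sum_{\mathcal{K}}(w_j^+-w_j)$. Thus,
\begin{equation}\label{eq: conservation}
\mu_1\Ex=\Ac-Xw_c-\frac{X^2}2+\sum_{j\in\mathcal{K}}(B_j-\mu_1)w_j-\sum_{j\in\mathcal{K}}(B_j-\mu_1)w_j^+\,.
\end{equation}
The first three terms are each at most $X\zeta^+$ in absolute value, and $\|X\zeta^+\|_2\leq C\eps^{-2}$.

In each system, list the customers in order of service. When a customer starts service, his waiting time and his membership in $\mathcal{K}$ are determined by $X$ and by the history which the discipline has observed. Indeed, $\zeta^+$ is the first emptying time of the system with $c$, and it is the time at which the other system has accumulated $X$ units of idle time. Since the discipline is blind, the size of this customer is independent of this information. So each sum in \eqref{eq: conservation} is a sum of martingale differences. The second moment of the first sum is
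\begin{equation}
\var(B)\,E\sum_{j\in\mathcal{K}}w_j^2=\frac{\var(B)}{\mu_1}E\sum_{j\in\mathcal{K}}B_jw_j^2\leq CE\left[(\zeta^+)^2\sup_{t\leq\zeta^+}W^+(t)\right]\,,
\end{equation}
and the same bound holds for the second. The supremum is at most $W+X+\sup_t[I(t)-t]$, where the last term is distributed as $W$. By \eqref{eq: moments} and H\"older's inequality, the bound is at most $C\eps^{-5}$.

The two sums have mean zero also conditionally on the history $\mathcal{O}$ which has been observed up to time $0$, and for any fixed size and mark of $c$. Since $\Cc=\Ex+w_c+X$, we get
\begin{equation}\label{eq: conditional}
E_x[\Cc\,|\,\mathcal{O}]=\frac{E_x[\Ac\,|\,\mathcal{O}]}{\mu_1}+x-\frac{x^2}{2\mu_1}+\left(1-\frac x{\mu_1}\right)E_x[w_c\,|\,\mathcal{O}]\,.
\end{equation}

\textit{Lower bound.} Call a customer \textit{low} if the sum of the marks in his busy period, up to and including his own, has a fractional part less than $\eps$. Otherwise call him \textit{high}. Give non-preemptive priority to the high customers, with FCFS within each type. This discipline belongs to $\Pi_{\rm n}$. Within one system the types are iid and independent of the arrival times and sizes, but adding $c$ changes the types of later customers.

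Add a second customer, with size $b$ and mark $\omega$, at time $t$. Whatever $\omega$ is, the types of those who arrive after him are still iid. Hence the conditional mean of his own value of $\Cc$, given $\mathcal{F}_t$, depends on $\omega$ only through his type. Denote it by $J_t^{\rm lo}(b)$ or $J_t^{\rm hi}(b)$ in the system without $c$, and by $J_t^{+\rm lo}(b)$ or $J_t^{+\rm hi}(b)$ in the system with $c$. As in \eqref{eq: H gradient}, $E[\nabla_{t,b,\omega}\Cc\,|\,\mathcal{F}_t]$ is the difference between the values in the two systems.

Suppose that $t<\zeta$ and that the mark of $c$ lies in $[\eps,1-\eps]$. The latter event has probability at least $\frac12$, and it is independent of the system without $c$. Then there is a set of marks $\omega$ of measure $\eps$ for which the second customer is low without $c$ and high with $c$. For a set of measure $1-2\eps\geq\eps$, he is high in both systems. So the integral over $\omega$ in \eqref{eq: LP} is at least
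\begin{equation}
\eps\left(J_t^{+\rm hi}-J_t^{\rm lo}\right)^2+\eps\left(J_t^{+\rm hi}-J_t^{\rm hi}\right)^2\geq\frac\eps2\left(J_t^{\rm lo}-J_t^{\rm hi}\right)^2\,.
\end{equation}
By \eqref{eq: LP} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq: max lower}
\var(\Cc)\geq\frac{\lambda\eps}{4E\zeta}\int\left(E\int_0^\zeta\left[J_t^{\rm lo}(b)-J_t^{\rm hi}(b)\right]\dd t\right)^2F(\dd b)\,.
\end{equation}
Let $w_t^{\rm lo}$ and $w_t^{\rm hi}$ be the waiting times of a low and of a high customer who is added at time $t$ to the system without $c$. The event $\{t<\zeta\}$ is observed by time $t$. Thus \eqref{eq: conditional}, applied at time $t$, shows that the expectation inside the square equals
\begin{equation}
\left(1-\frac b{\mu_1}\right)E\int_0^\zeta\left(w_t^{\rm lo}-w_t^{\rm hi}\right)\dd t\,.
\end{equation}
Clearly $w_t^{\rm hi}\leq W(t)$. A low customer waits for all the work which he finds and for the high arrivals, whose load is $\rho^2$. Hence $E[w_t^{\rm lo}\,|\,\mathcal{F}_t]=W(t)/(1-\rho^2)\geq W(t)/(2\eps)$, and $E[w_t^{\rm lo}-w_t^{\rm hi}\,|\,\mathcal{F}_t]\geq W(t)/(4\eps)$. Moreover,
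\begin{equation}
E\int_0^\zeta W(t)\,\dd t\geq E\int_0^WT(y)\,\dd y=\frac{EW^2}{2\eps}\geq C^{-1}\eps^{-3}\,.
\end{equation}
Since $E\zeta\leq C\eps^{-2}$ and $\var(B)>0$, \eqref{eq: max lower} gives $\var(\Cc)\geq C^{-1}\eps^3\eps^{-8}=C^{-1}\eps^{-5}$. Finally, $\|\Cc-\Ex\|_2=\|V\|_2\leq C\eps^{-2}$, and the result follows.
\end{proof}

\begin{remark}
\normalfont If $F$ is deterministic, then both sums in \eqref{eq: conservation} vanish. In that case every non-preemptive discipline satisfies \eqref{eq: reduction}, and hence is asymptotically optimal in $\Pi_{\rm n}$.
\end{remark}

\section{Conjecture}\label{sec: conjecture}
The optimality which is proved here is asymptotic, and we make no claim about the minimizer of \eqref{opt: main} at a fixed load. Also, the lower bound concerns sizes in a set of positive probability. For a discrete $F$ this covers each size that occurs, but for a continuous $F$ it does not cover one prescribed size.

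The discipline in the proof of Theorem \ref{thm: max} is artificial and depends on the load. The mechanism behind it is that $c$ changes the identity of the few customers who wait for a very long time. The same mechanism appears to be present under non-preemptive LCFS, because $c$ shifts the epochs at which the server selects a customer. This suggests the following statement, which we have not proved.

\begin{conjecture}
If $F$ is exponential, then under non-preemptive LCFS, $(1-\rho)^4\var(\Ex)\to\infty$ as $\rho\uparrow1$.
\end{conjecture}

\end{document}
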